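\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\hat{\vartheta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact Kolmogorov-Smirnov type confidence bands under progressive type-II censoring:\\ a classification of regular analytic families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kolmogorov-Smirnov type band has constant width around a fitted distribution function. In location-scale families, its coverage probability is known to be free of the parameter. A converse is proved for real analytic families that are differentiable in quadratic mean and have no quantile known in advance. Suppose that the fit is asymptotically efficient and that, under all progressive type-II censoring schemes, non-random widths attain one given confidence level above $1/2$ at every parameter value, exactly or just asymptotically. Then the family has at most three parameters and, up to an increasing transformation of time, is contained in a location, a location-scale, or a M\"obius family. In all three cases, equivariant fits give exact bands in finite samples. The same classification is obtained for the Lilliefors test and for a large class of other pivotal quantities. A second converse, for a single censoring scheme, covers nonregular analytic families such as the two-parameter exponential one, provided that plug-in bands of all shapes are exact.

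\medskip
\textbf{Keywords:} characterization; coverage probability; finite sample inference; Lie algebra; location-scale family; pivotal quantity
\end{abstract}

\section{Introduction}

In a progressively type-II censored life test, $n$ units start operating together, and $R_j$ randomly chosen survivors are withdrawn at the $j$-th failure, $1\le j\le m$. The experimenter selects the censoring scheme $(R_1,\dots,R_m)$ in advance; see \cite{BC} for an account of the model. Since such tests often produce few failures, exact methods are of particular value.

For the two-parameter exponential distribution, Bedbur and Mies \cite{BM} derive several exact confidence bands for the underlying cumulative distribution function (cdf) $F_\vt$. The bands that do best in their data example come from the statistic
\begin{equation}\label{eq:K}
K=\sup_{x\in\R}|F_{\hvt}(x)-F_\vt(x)|
\end{equation}
of Kanofsky and Srinivasan \cite{KS}, where $\hvt$ is the maximum likelihood estimator (MLE). Under every scheme, the distribution of $K$ is free of $\vt$. A single simulation therefore gives a constant $d$ for which
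\begin{equation}\label{eq:band}
B=\{(x,y):|F_{\hvt}(x)-y|\le d\}
\end{equation}
has the desired level at all parameter values. The extensions in \cite{BM} include known increasing transformations of the lifetimes. This raises the question of how far the method reaches.

The standard sufficient condition is equivariance in a transformed location-scale family. It goes back to David and Johnson \cite{DJ}, and it also underlies the test of Lilliefors \cite{Lil} and the usual pivots for parameters \cite{AB}. Outside this setting, critical values are commonly obtained by a parametric bootstrap; see, e.g., \cite{CLL}. Darling \cite{Dar} and Durbin \cite{Dur} showed that, with an efficient fit, the limit of the empirical process depends on the model through the functions $\omega_\vt$ defined below. Among the related characterizations, Lindley \cite{Lin} obtains transformed location families from the agreement of fiducial and posterior distributions, and Zheng \cite{Zhe} characterizes proportional hazards by the Fisher information under type-II censoring. Both results concern one parameter. Brillinger \cite{Bri} gives differential conditions for the invariance of a model under a Lie group. We are not aware of an earlier result that deduces invariance from the exactness of a confidence band.

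The present work gives such a result. We consider real analytic families that are differentiable in quadratic mean and have no quantile common to all members, and we fit them efficiently. If the band \eqref{eq:band} can be calibrated at a single level $1-p>1/2$ under all censoring schemes, even asymptotically, then the family is generated by translations, by affine maps, or by M\"obius maps of a transformed time axis. Thus no such family with four or more parameters has an exact band of this kind under all schemes. Among the two-parameter families on $(0,\infty)$ with a scale parameter, only the log-location-scale families remain. The M\"obius case, on the other hand, yields exact bands with three unknown parameters. Under the same assumptions, the conclusion also follows from the exactness of the Lilliefors test or of a plug-in confidence limit for one quantile.

The proof exploits the freedom in the censoring scheme. The scheme enters the Fisher information linearly, so the limiting critical value can be continued analytically to fictitious schemes with negative weights. The singularities of this continuation determine the span of the score functions on the probability scale. If the critical value is free of $\vt$, so is this span. An integrability condition then leads to Lie's classification of transformation groups on the line.

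Section \ref{s:model} states the assumptions, and Section \ref{s:main} contains the classification. It is applied to common lifetime models in Section \ref{s:ex}. Section \ref{s:gen} deals with schemes having one withdrawal, with nonregular families, and with nuisance parameters. Section \ref{s:con} concludes. The proofs of all numbered results are in the appendix.

\section{Progressively type-II censored order statistics}\label{s:model}

Let $X_{1:m:n}\le\dots\le X_{m:m:n}$ be the observed failure times, where the lifetime cdf belongs to $\cF=\{F_\vt:\vt\in\Theta\}$ and $\Theta\subseteq\R^k$ is open and connected. The variables $F_\vt(X_{j:m:n})$ form a progressively censored uniform sample, whose distribution does not involve $\vt$.

We call $\cF$ \emph{analytic} if
\begin{itemize}
\item[(i)] the quantile function $Q_\vt(u)$ is real analytic on $\Theta\times(0,1)$ with $\partial_uQ_\vt(u)>0$, and
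\item[(ii)] for every $\vt$, the functions $\partial_1Q_\vt,\dots,\partial_kQ_\vt$ are linearly independent, where $\partial_i=\partial/\partial\vt_i$.
\end{itemize}
The support $J_\vt=Q_\vt((0,1))$ may depend on $\vt$. By the inverse function theorem, $F_\vt(x)$ is analytic on the open set $\mathcal S=\{(\vt,x):x\in J_\vt\}$. We define
\[
\omega_\vt(u)=(\nabla_\vt F_\vt)(Q_\vt(u))=-\frac{\nabla_\vt Q_\vt(u)}{\partial_uQ_\vt(u)},\qquad
V_\vt=\{v^\top\omega_\vt:v\in\R^k\}.
\]
The \emph{tangent space} $V_\vt$ is a $k$-dimensional space of analytic functions on $(0,1)$. The family has a \emph{fixed quantile} if $Q_\vt(u)$ is free of $\vt$ for some $u\in(0,1)$.

An analytic family is called \emph{regular} if it is differentiable in quadratic mean at every $\vt$. Its densities $f_\vt$ are then differentiable in $L^1$, so that
\begin{equation}\label{eq:unif}
\sup_{x\in\R}|F_{\vt+v}(x)-F_\vt(x)-v^\top\omega_\vt(F_\vt(x))|=o(|v|),
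\end{equation}
with $\omega_\vt(0)=\omega_\vt(1)=0$ and square integrable $\omega_\vt'$. The gradient of the log hazard rate at time $Q_\vt(u)$ is $s_\vt(u)=\omega_\vt'(u)+\omega_\vt(u)/(1-u)$; cf.\ \cite{EJ}. It is square integrable by Hardy's inequality, and
\begin{equation}\label{eq:sw}
\omega_\vt(u)=(1-u)\int_0^u\frac{s_\vt(v)}{1-v}\,dv .
\end{equation}
Hence the components of $s_\vt$ are linearly independent, and their span determines $V_\vt$.

Sequences of schemes are described by \emph{plans}. A plan is a function
\begin{equation}\label{eq:plan}
\rho=\sum_{l=1}^Lw_l\one_{(0,q_l]},\qquad 0<q_1<\dots<q_L\le1,
\end{equation}
with positive weights $w_l$ that sum to one. For sample size $n$, we withdraw $\lfloor nw_l(1-q_l)\rfloor$ units at failure number $\lfloor n\int_0^{q_l}\rho\rfloor$, $l<L$, and stop when $\lfloor nw_L(1-q_L)\rfloor$ units remain. The proportion of units at risk at time $Q_\vt(u)$ then tends to $(1-u)\rho(u)$ for $u\notin\{q_1,\dots,q_L\}$. The limiting Fisher information per unit is the positive definite matrix
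\[
I_\rho(\vt)=\int_0^1s_\vt(u)s_\vt(u)^\top\rho(u)\,du .
\]

Let $S_n$ be $n^{-1/2}$ times the gradient of the log-likelihood at $\vt$, and let $F_n$ be the Kaplan-Meier estimator. Let $W$ be a centered Gaussian process with independent increments and $\Var W(u)=\int_0^u\rho$. The martingale central limit theorem gives
\begin{equation}\label{eq:clt}
S_n\to\int s_\vt\,dW,\qquad
\sqrt n\,\bigl(F_n(Q_\vt(u))-u\bigr)\to(1-u)\int_0^u\frac{dW(v)}{(1-v)\rho(v)}
\end{equation}
in distribution; see \cite[Sections II.5.1 and IV.3.2]{ABGK}. The second limit is used only for $q_L<1$. It then holds jointly with the first, in the uniform topology, for the process stopped at the last failure.

An estimator $\hvt$ is called \emph{efficient} under $\rho$ if, for every $\vt$,
\begin{equation}\label{eq:eff}
\sqrt n\,(\hvt-\vt)=I_\rho(\vt)^{-1}S_n+o_{P_\vt}(1).
\end{equation}
Its limit distribution is then $\mathcal N(0,I_\rho(\vt)^{-1})$. Under the usual conditions, a consistent MLE is efficient \cite[Section VI.1.2]{ABGK}. Our arguments use only \eqref{eq:eff}.

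\section{Exact confidence bands for the baseline cdf}\label{s:main}

\subsection{Families of Lie Type}

We need three groups of increasing analytic bijections of $\R$. The group $\cG_1$ consists of the translations, and $\cG_2$ of the increasing affine maps. The group $\cG_3$ consists of the continuous maps $g$ with
\[
e^{ig(z)}=e^{i\alpha}\,\frac{e^{iz}-w}{1-\bar we^{iz}}\qquad\text{for some }\alpha\in\R,\ w\in\mathbb C,\ |w|<1 .
\]
In the variable $\tan(z/2)$, these are the real M\"obius maps with positive determinant. The infinitesimal generators of the three groups form the spaces
\[
\fg_1=\spn\{1\},\qquad \fg_2=\spn\{1,z\},\qquad \fg_3=\spn\{1,\cos z,\sin z\}.
\]
The group $\cG_k$ acts simply transitively on the tuples $y_1<\dots<y_k$, where $y_3<y_1+2\pi$ is required for $k=3$.

An analytic family is \emph{of Lie type} if $k\le3$ and
\begin{equation}\label{eq:lie}
F_\vt(x)=H\bigl(g_\vt(G(x))\bigr),\qquad x\in J,\quad g_\vt\in\cG_k .
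\end{equation}
Here, $J$ is the interval $\bigcup_\vt J_\vt$, the map $G$ is analytic on $J$ with $G'>0$, and $H$ is a cdf whose quantile function is analytic with positive derivative. For $k=1$ and $k=2$, the variable $G(X)$ follows a location and a location-scale model, respectively. For $k=3$, we speak of a M\"obius family.

\begin{lemma}\label{l:lie}
Let $\cF$ be analytic. If $\cF$ is of Lie type, then $V_\vt$ is free of $\vt$. Conversely, if $V_\vt$ is free of $\vt$, then $k\le3$; if in addition there is no fixed quantile, then $\cF$ is of Lie type.
\end{lemma}

Fixed quantiles are isolated. If there are any, the lemma applies to the conditional distributions on the intervals that they cut out.

For families of Lie type, the classical equivariance argument \cite{DJ,KS} yields exact bands. A $\cG_k$-valued statistic $\hat g$ is \emph{equivariant} if $\hat g(h(y_1),\dots,h(y_m))=\hat g(y_1,\dots,y_m)\circ h^{-1}$ for all $h\in\cG_k$. We evaluate it at $y_j=G(X_{j:m:n})$ and put $\hat F=H\circ\hat g\circ G$, extended beyond $J$ by its limits. The fit ranges over the whole group, so $\hat F$ may lie outside $\cF$.

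\begin{theorem}\label{t:exact}
Let $\cF$ be of Lie type, and take any censoring scheme with $m\ge k$. Then equivariant statistics exist. For each of them, the distribution of the random function $\hat F\circ Q_\vt$ is free of $\vt$. In particular, the coverage probability of the band \eqref{eq:band} with center $\hat F$ is free of $\vt$ for every $d$.
\end{theorem}

A maximizer of the likelihood over $\cG_k$ is equivariant whenever it exists and is unique.

\subsection{Kolmogorov-Smirnov Type Bands}

Fix $p\in(0,1/2)$. We say that a random variable $D_n$, depending on the sample and possibly on $\vt$, \emph{can be calibrated} under a plan if there are constants $d_n$ with
\begin{equation}\label{eq:cal}
\lim_{n\to\infty}P_\vt(D_n\le d_n)=1-p\qquad\text{for all }\vt\in\Theta .
\end{equation}
The constants may depend on the scheme in any way. If the band \eqref{eq:band} has exact level $1-p$ under every scheme, then $K$ can be calibrated under every plan.

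Besides $K$, we consider the Lilliefors statistic
\[
K^*=\sup_{x\le X_{m:m:n}}|F_n(x)-F_{\hvt}(x)|
\]
and the quantities $D(\hvt,\vt)$ obtained from a \emph{discrepancy}. By this we mean a measurable map $D:\Theta\times\Theta\to[0,\infty)$, the same for all schemes, such that
\[
D(\vt+v,\vt)=N_\vt(v)+o(|v|)
\]
for every $\vt$, where $N_\vt\ge0$ is convex, positively homogeneous, and not identically zero. By \eqref{eq:unif}, $K$ comes from a discrepancy with $N_\vt(v)=\sup_u|v^\top\omega_\vt(u)|$. Other examples are one-sided versions of $K$ and the total variation distance. So is the positive part of $F_{\hvt}(Q_\vt(u))-u$ for one $u$ at which $\omega_\vt(u)$ never vanishes, which corresponds to a confidence limit for the $u$-quantile.

\begin{theorem}\label{t:main}
Let $\cF$ be a regular analytic family, let $\hvt$ be efficient under every plan, and let $p\in(0,1/2)$. Then the following statements are equivalent.
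\begin{itemize}
\item[(a)] $K$ can be calibrated under every plan.
\item[(b)] There is a discrepancy $D$ such that $D(\hvt,\vt)$ can be calibrated under every plan.
\item[(c)] $K^*$ can be calibrated under every plan with $q_L<1$.
\item[(d)] Up to a constant factor, the Jeffreys prior density $(\det I_\rho(\vt))^{1/2}$ is the same for all plans.
\item[(e)] $V_\vt$ is free of $\vt$.
\end{itemize}
Each of them implies $k\le3$. If $\cF$ has no fixed quantile, each of them holds if and only if $\cF$ is of Lie type.
\end{theorem}

For regular analytic families without fixed quantiles, Theorems \ref{t:exact} and \ref{t:main} leave two possibilities. If the family is of Lie type, equivariant fits give parameter-free coverage in finite samples. Otherwise, for every efficient estimator and every level above $1/2$, there is a plan under which no non-random width is even asymptotically exact. Replacing the supremum distance by another discrepancy does not help.

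\section{Examples}\label{s:ex}

Most lifetime models contain a scale parameter, and then the classification becomes explicit.

\begin{corollary}\label{c:scale}
Let $\cF$ be an analytic family with $k=2$ and $J_\vt=(0,\infty)$ for all $\vt$, and let one component of $\vt$ be a scale parameter. Then $\cF$ is of Lie type if and only if
\[
F_\vt(x)=H\bigl((\ln x-\mu(\vt))/\sigma(\vt)\bigr),\qquad x>0,
\]
for some cdf $H$ and functions $\mu$ and $\sigma>0$.
\end{corollary}

The Weibull, lognormal, and log-logistic families have this form. In any such family, every member is the law of $aX^b$ with $a,b>0$, where $X$ follows one fixed member. For the gamma, inverse Gaussian, Birnbaum-Saunders, and exponentiated exponential distributions, $-\ln(1-F_\vt(x))/x$ has a finite positive limit as $x\to\infty$. For the Gompertz and Lomax distributions, the same is true of $F_\vt(x)/x$ as $x\to0$. Either property forces $b=1$, which leaves only one parameter. Hence (a)--(e) fail for these six families.

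By the proof of Lemma \ref{l:lie}, condition (e) requires $V_\vt$ to be closed under the bracket $[\xi,\eta]=\xi\eta'-\eta\xi'$. After the change of variable $x=Q_\vt(u)$, the same must hold for the span of the functions $\partial_iF_\vt/f_\vt$. For the three-parameter Weibull and lognormal families with threshold $\mu$, this span is generated by $1$, $y$, and $y\ln y$, where $y=x-\mu$. It does not contain $[1,y\ln y]=1+\ln y$, so these families are not of Lie type.

For a M\"obius family, consider lifetimes with two unknown endpoints and
\[
F_{(a,b,c)}(x)=H_0\Bigl(c\,\frac{x-a}{b-x}\Bigr),\qquad a<x<b,\quad c>0 .
\]
Here, $H_0$ is a known cdf whose quantile function is an analytic diffeomorphism of $(0,1)$ onto $(0,\infty)$. A lognormal $H_0$ gives Johnson's $S_B$ distributions \cite{Joh} with one shape parameter known. Formula \eqref{eq:lie} holds with $G(x)=2\arctan x$ and $H(z)=H_0(\tan(z/2))$, $0<z<\pi$.

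An explicit equivariant fit is obtained as follows. Fix ranks $j_1<j_2<j_3$ and levels $0<v_1<v_2<v_3<1$, and let $M$ be the M\"obius map with $M(X_{j_i:m:n})=H_0^{-1}(v_i)$, $i=1,2,3$. Put $\hat F=H_0\circ M$ on the largest interval around these observations on which $0<M<\infty$, with $\hat F=0$ to its left and $\hat F=1$ to its right. By Theorem \ref{t:exact}, a simulation at one parameter value gives the coverage probability for all $(a,b,c)$. For the use of the M\"obius group in the two-parameter Cauchy model, see \cite{McC}.

\section{Generalizations and Extensions}\label{s:gen}

\subsection{One-Step Censoring}

If the whole distribution of $K$ is free of $\vt$, far fewer schemes are needed. A \emph{one-step plan} has the form $\rho=(1-w)\one_{(0,q]}+w\one_{(0,1]}$ with $q,w\in(0,1)$. Units are then withdrawn at a single failure time.

\begin{theorem}\label{t:one}
Let $\cF$ be a regular analytic family, and let $\hvt$ be efficient under every one-step plan. If the limit distribution of $\sqrt n\,K$ is free of $\vt$ under every one-step plan, then $V_\vt$ is free of $\vt$.
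\end{theorem}

Complete samples alone are not enough. On the polynomials vanishing at $0$ and $1$, use the inner product $\int_0^1b'c'$. Choose orthonormal $b_1,b_2$ that are divisible by $u(1-u)(2u-1)^2$ and orthogonal to $u(1-u)$, and put
\[
\omega_\vt(u)=u(1-u)+\varepsilon\bigl(b_1(u)\cos\vt+b_2(u)\sin\vt\bigr),\qquad\vt\in\R .
\]
For small $\varepsilon>0$, we have $0<\omega_\vt(u)\le\omega_\vt(1/2)=1/4$ on $(0,1)$. The equation $\partial_\vt F_\vt=\omega_\vt(F_\vt)$ with $F_0(x)=x$ defines analytic diffeomorphisms of $[0,1]$. They form a regular analytic family without fixed quantiles, whose Fisher information is $\int_0^1\omega_\vt'^2=1/3+\varepsilon^2$. For complete samples and an efficient fit, the limit distribution of $\sqrt n\,K$ is therefore free of $\vt$, although $V_\vt$ is not.

\subsection{Nonregular Families of Distributions}

The two-parameter exponential family of \cite{BM} is analytic but not regular. For such families we give a finite sample converse, which uses one scheme and bands of all shapes. Given nondecreasing functions $a,b$ on $(0,1)$, the \emph{plug-in band} covers $F_\vt$ if
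\[
a(u)\le F_{\hvt}(Q_\vt(u))\le b(u),\qquad 0<u<1 .
\]
The band \eqref{eq:band} corresponds to $a(u)=u-d$ and $b(u)=u+d$.

\begin{theorem}\label{t:finite}
Let $\cF$ be an analytic family in which uniform convergence $F_{\vt_j}\to F_\vt$ implies $\vt_j\to\vt$. Fix one censoring scheme, possibly the complete sample. Let $\hvt$ be a $\Theta$-valued estimator such that $P_\vt(\hvt\in U\setminus A)>0$ for every $\vt$, every neighborhood $U$ of $\vt$, and every Borel set $A$ of Lebesgue measure zero. If the coverage probability of every plug-in band is free of $\vt$, then $V_\vt$ is free of $\vt$. Hence $k\le3$, and $\cF$ is of Lie type if it has no fixed quantile.
\end{theorem}

The condition on $\hvt$ allows one-sided estimators, such as the MLE of an exponential location parameter.

\subsection{Nuisance Parameters}

The argument also limits the nuisance parameters that a test statistic of fixed form can eliminate. Write $\vt=(\lambda,\psi)$ with $\lambda\in\R^r$ and $1\le r<k$. Suppose that the hypothesis $\Theta_0=\{\vt\in\Theta:\psi=\psi_0\}$ is nonempty and connected.

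\begin{theorem}\label{t:nuis}
Let $\cF$, $\hvt$, and $p$ be as in Theorem \ref{t:main}. Let $T:\Theta\to\R^{k-r}$ be differentiable, with $T=0$ and a Jacobian of rank $k-r$ on $\Theta_0$. Suppose that, under every plan, there are constants $d_n$ with $P_\vt(|T(\hvt)|\le d_n)\to1-p$ for all $\vt\in\Theta_0$. Then $r\le3$, and the $r$-parameter family $\{F_\vt:\vt\in\Theta_0\}$ is of Lie type if it has no fixed quantile.
\end{theorem}

\section{Conclusion}\label{s:con}

Among efficiently fitted regular analytic families without fixed quantiles, Kolmogorov-Smirnov type bands can be calibrated under all progressive type-II censoring plans precisely in the transformed location, location-scale, and M\"obius models. One confidence level above $1/2$ is enough to force this structure. In these models, equivariant fits give exact bands in finite samples.

The results concern non-random critical values and statistics whose form does not depend on the scheme. They do not exclude bootstrap widths, conservative bands, or regions obtained by inverting a separate test at each parameter value. It remains open whether the classification already follows if $K$ alone is an exact pivot for complete samples of all sizes.

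\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{theorem}{0}

\subsection{Proof of Lemma \ref{l:lie}}

Let \eqref{eq:lie} hold, and write $z=H^{-1}$. For $k$ close points $x_1<\dots<x_k$ in $J_\vt$, the values $g_\vt(G(x_i))=z(F_\vt(x_i))$ are locally analytic in $\vt$. By simple transitivity, $g_\vt$ depends analytically on $\vt$. Differentiating \eqref{eq:lie} shows that $V_\vt$ is contained in
\begin{equation}\label{eq:V}
\{\zeta(z)/z':\zeta\in\fg_k\}.
\end{equation}
Both spaces have dimension $k$, so they coincide.

Conversely, let $V_\vt=V$ for all $\vt$. On $\mathcal S$, we have $\partial_iF_\vt=\omega_{\vt,i}(F_\vt)$. The symmetry of second derivatives gives
\[
\omega_{\vt,i}\,\omega_{\vt,j}'-\omega_{\vt,j}\,\omega_{\vt,i}'=\partial_j\omega_{\vt,i}-\partial_i\omega_{\vt,j}.
\]
The right-hand side lies in $V$, since a finite-dimensional space is closed under pointwise limits. Thus $V$ is a Lie algebra of analytic vector fields on $(0,1)$.

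We now use Lie's theorem \cite[Chapter 2]{Olv}. It states that a finite-dimensional Lie algebra of analytic vector fields on an interval has dimension $k\le3$. Moreover, near a point where not all its elements vanish, it has a basis $\xi_j=t^j/t'$, $0\le j<k$, for some analytic function $t$ with $t'>0$. We regard the $\xi_j$ as elements of $V$. Analytic identities between them extend to all of $(0,1)$.

Assume that there is no fixed quantile. Then the elements of $V$ have no common zero, because at such a point $\nabla_\vt Q_\vt$ would vanish for all $\vt$. We show that $V$ has the form \eqref{eq:V} on the whole interval.

For $k=1$, we have $\xi_0>0$ and take $z$ to be a primitive of $1/\xi_0$. For $k=2$, we have $\xi_0\xi_1'-\xi_1\xi_0'=\xi_0$. At a zero of $\xi_0$, the function $\xi_1$ is nonzero, and this linear differential equation would force $\xi_0\equiv0$. Hence $\xi_0>0$, a primitive $z$ of $1/\xi_0$ extends $t$, and $\xi_1=z/z'$. For $k=3$, we have $\xi_0\xi_2=\xi_1^2$, so a zero of $\xi_0+\xi_2$ would be a common zero. Hence a primitive $z$ of $2/(\xi_0+\xi_2)$ extends $2\arctan t$, and
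\[
1/z'=(\xi_0+\xi_2)/2,\qquad \cos(z)/z'=(\xi_0-\xi_2)/2,\qquad \sin(z)/z'=\xi_1 .
\]
In each case, $z$ is analytic with $z'>0$.

Put $Z_\vt=z\circ F_\vt$ on $J_\vt$. Then $\partial_iZ_\vt=\zeta_{\vt,i}(Z_\vt)$ with $\zeta_{\vt,i}\in\fg_k$ depending continuously on $\vt$. Every parameter lies in an open ball $U$ for which there is an open interval $O$ with $U\times O\subseteq\mathcal S$. The flow of a time-dependent field in $\fg_k$ lies in $\cG_k$. Integrating along a segment therefore gives, for all $\eta,\eta'\in U$,
\begin{equation}\label{eq:loc}
Z_{\eta'}=g\circ Z_\eta\quad\text{on }O\quad\text{for some }g\in\cG_k .
\end{equation}

Fix $\vt_0$, and let $G$ be the maximal analytic continuation of $Z_{\vt_0}$ to an open interval. Call $\eta$ good if $J_\eta$ lies in the domain of $G$ and $Z_\eta=g_\eta\circ G$ on $J_\eta$ for some $g_\eta\in\cG_k$. Let $\eta\in U$ be good and $\eta'\in U$. By \eqref{eq:loc}, there is $g\in\cG_k$ with $g^{-1}\circ Z_{\eta'}=G$ on $O$. The left-hand side is analytic on $J_{\eta'}$, so $\eta'$ is good by the identity theorem and the maximality of $G$. Since $\Theta$ is connected, all parameters are good. In particular, $G'>0$ on $J$. Let $H$ be the cdf with quantile function $z$. Then \eqref{eq:lie} holds on $J_\vt$, and on $J$ by monotonicity. \qed

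\subsection{Proof of Theorem \ref{t:exact}}

For $k\le2$, let $\hat g$ be the element of $\cG_k$ that maps $(y_1,\dots,y_k)$ to $(1,\dots,k)$. For $k=3$, first reduce $y_2,y_3$ modulo $2\pi$ into $(y_1,y_1+2\pi)$ and sort them. Almost surely, this gives three distinct points, which we map to $(1,2,3)$. The elements of $\cG_3$ commute with the translation by $2\pi$, so $\hat g$ is equivariant in all cases.

The variables $Y_j=g_\vt(G(X_{j:m:n}))$ form a progressively censored sample from $H$. For any equivariant $\hat g$, we have $\hat F=H\circ\hat g(Y_1,\dots,Y_m)\circ g_\vt\circ G$. Hence
\[
\hat F\circ Q_\vt=H\circ\hat g(Y_1,\dots,Y_m)\circ H^{-1},
\]
whose distribution is free of $\vt$. Since $\hat F$ is continuous and nondecreasing, $\sup_x|\hat F(x)-F_\vt(x)|=\sup_u|\hat F(Q_\vt(u))-u|$. \qed

\subsection{Proof of Theorem \ref{t:main}}

Let $A$ be positive definite and $b\neq0$. For $t\ge0$, the matrix $A-tbb^\top$ is positive definite if and only if $t<t^*=1/(b^\top A^{-1}b)$. In that case,
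\begin{equation}\label{eq:SM}
(A-tbb^\top)^{-1}=A^{-1}+\frac{t}{1-t/t^*}\,vv^\top,\qquad v=A^{-1}b .
\end{equation}
A real analytic function $d$ on the positive definite $k\times k$ matrices is said to \emph{blow up} if there is a proper subspace $E$ of $\R^k$ such that $d(A-tbb^\top)\to\infty$ as $t\uparrow t^*$ whenever $A^{-1}b\notin E$.

\begin{lemma}\label{l:key}
Let $\cF$ be a regular analytic family, $\vt,\tilde\vt\in\Theta$, and $q\in(0,1]$. Let $d$ and $\tilde d$ blow up. Suppose that $d(I_\rho(\vt))=\tilde d(I_\rho(\tilde\vt))$ for all $\rho$ of the form \eqref{eq:plan} with $q_L=q$ and arbitrary positive weights. Then $V_\vt=V_{\tilde\vt}$.
\end{lemma}

\begin{proof}
Write $s=s_\vt$ and $\tilde s=s_{\tilde\vt}$. For fixed levels $q_l$, both information matrices are linear in $w\in\R^L$. The set of $w$ for which both are positive definite is open and convex, and it contains the positive orthant. By analyticity, the assumed identity holds on all of this set. It therefore holds for every step function $\rho$ on $(0,q]$, of any sign, for which both matrices are positive definite.

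Take $\rho=\delta^{-1}\sum_ix_i\one_{(u_i,u_i+\delta]}$ with $u_i\in(0,q)$ and $x_i\in\R$, and let $\delta\to0$. This gives
\begin{equation}\label{eq:point}
d\Bigl(\sum_ix_i\,s(u_i)s(u_i)^\top\Bigr)=\tilde d\Bigl(\sum_ix_i\,\tilde s(u_i)\tilde s(u_i)^\top\Bigr)
\end{equation}
whenever both arguments are positive definite.

Choose $u_1,\dots,u_k\in(0,q)$ such that $C=(s(u_1),\dots,s(u_k))$ and the corresponding matrix $\tilde C$ are invertible. This is possible because both determinants are nonzero analytic functions of the points. Put $\ell=C^{-1}s$ and $\tilde\ell=\tilde C^{-1}\tilde s$, so that $\ell_i(u_i)=\tilde\ell_i(u_i)=1$. Take $u_0\in(0,q)$ outside the discrete set where a component of $\ell$ or $\tilde\ell$ vanishes. For $y\in(0,\infty)^k$, let
\[
A=\sum_{i=1}^ky_i^{-1}s(u_i)s(u_i)^\top,\qquad b=s(u_0),
\]
and define $\tilde A$, $\tilde b$, and $\tilde t^*$ in the same way. Then
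\[
A^{-1}b=C^{-\top}\bigl(y_i\ell_i(u_0)\bigr)_{i\le k},\qquad 1/t^*=\sum_{i=1}^ky_i\ell_i(u_0)^2 .
\]
For $y$ outside two proper subspaces, we have $A^{-1}b\notin E$ and $\tilde A^{-1}\tilde b\notin\tilde E$. By \eqref{eq:point},
\[
d(A-tbb^\top)=\tilde d(\tilde A-t\tilde b\tilde b^\top),\qquad 0\le t<\min\{t^*,\tilde t^*\}.
\]
If $t^*\neq\tilde t^*$, one side would tend to infinity at the end of this interval while the other stays bounded. Thus $\sum_iy_i\ell_i(u_0)^2=\sum_iy_i\tilde\ell_i(u_0)^2$ on an open set of $y$, and $\ell_i(u_0)^2=\tilde\ell_i(u_0)^2$ for every $i$. By analyticity and the common value at $u_i$, we obtain $\ell_i=\tilde\ell_i$ on $(0,1)$. The components of $s$ and $\tilde s$ thus have the same span, and \eqref{eq:sw} gives the claim.
\end{proof}

We turn to the theorem. Its last two assertions follow from Lemma \ref{l:lie}, and (a) implies (b). It remains to show that each of (b), (d), and (c) implies (e), and that (e) implies (a), (c), and (d).

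\medskip
\emph{(b) implies (e).} Fix $\vt$, and write $N=N_\vt$. For positive definite $I$ and $\xi\sim\mathcal N(0,I^{-1})$, we have $P(N(\xi)\le x)=\Psi(x^2I)$, $x>0$, where
\[
\Psi(I)=(2\pi)^{-k/2}(\det I)^{1/2}\int_{\{N\le1\}}e^{-v^\top Iv/2}\,dv
\]
is analytic in $I$. In polar coordinates, this probability is the average of $\chi_k(x/N(I^{-1/2}e))$ over unit vectors $e$, where $\chi_k$ is the cdf of the chi distribution and $\chi_k(\infty)=1$. Its derivative in $x$ is therefore positive. As $x\downarrow0$, it tends to $P(N(\xi)=0)$. This is at most $1/2$, since the convex cone $\{N=0\}$ lies in a half-space. Hence there is a unique $d_\vt(I)>0$ with $P(N(\xi)\le d_\vt(I))=1-p$, and $d_\vt$ is analytic by the implicit function theorem.

The function $d_\vt$ blows up with $E=\{v:N(v)=N(-v)=0\}$. Indeed, by \eqref{eq:SM}, the normal vector belonging to $A-tbb^\top$ can be written as $\xi_t=\xi_0+c_tZv$, where $Z$ is standard normal and $c_t\to\infty$. We have $N(\xi_t)\ge c_tN(Zv)-N(-\xi_0)$. For $v\notin E$, this tends to infinity with probability at least $1/2>p$.

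Under a plan $\rho$, the variable $\sqrt n\,D(\hvt,\vt)$ converges in distribution to $N(\xi)$ with $I=I_\rho(\vt)$. So \eqref{eq:cal} forces $\sqrt n\,d_n\to d_\vt(I_\rho(\vt))$, and this number is free of $\vt$. Since $d_\vt(cI)=c^{-1/2}d_\vt(I)$, the weights need not sum to one. Lemma \ref{l:key} gives (e).

\medskip
\emph{(d) implies (e).} For two parameters, we have $1/\det I_\rho(\vt)=c/\det I_\rho(\tilde\vt)$ with $c>0$ free of $\rho$. By homogeneity, this holds for all positive weights. The function $1/\det I$ blows up with $E=\{0\}$, so Lemma \ref{l:key} applies.

\medskip
\emph{(c) implies (e).} By \eqref{eq:unif}, \eqref{eq:clt}, and \eqref{eq:eff}, $\sqrt n\,K^*$ converges in distribution to $\tau_\rho=\sup_{u\le q_L}|Y_\rho(u)|$, where
\[
Y_\rho(u)=(1-u)\int_0^u\frac{dW(v)}{(1-v)\rho(v)}-\omega_\vt(u)^\top I_\rho(\vt)^{-1}\int s_\vt\,dW .
\]
By \eqref{eq:sw}, the covariance of the first term with $\int s_\vt\,dW$ equals $\omega_\vt(u)$. Hence
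\begin{equation}\label{eq:var}
\Var Y_\rho(u)=(1-u)^2\int_0^u\frac{dv}{(1-v)^2\rho(v)}-\omega_\vt(u)^\top I_\rho(\vt)^{-1}\omega_\vt(u).
\end{equation}
The supremum norm of a nonzero centered Gaussian process with continuous paths on a compact set has no atoms \cite{Tsi}. Fix $\vt$ and $\tilde\vt$. By (c), there is a number $x$ with $P(\tau_\rho\le x)=1-p$ under both parameters. The existence of such a common quantile is preserved under weak limits to laws without atoms. It is also preserved when $\rho$ is multiplied by $c>0$, which multiplies $\tau_\rho$ by $c^{-1/2}$.

Choose $q<1$ with $\omega_\vt(q)\ne0$ and $\omega_{\tilde\vt}(q)\ne0$, and let $\rho$ have last level $q$. For $M>0$ and small $\delta>0$, put $\rho_\delta=\rho+(\delta/M)\one_{(0,q+\delta]}$. As $\delta\to0$, the process $Y_{\rho_\delta}$ converges to $Y_\rho$ on $[0,q]$. The interval $(q,q+\delta]$ contributes nothing to the score in the limit. In the first term of $Y_{\rho_\delta}$, the interval $(q,q+t\delta]$ contributes an independent increment whose variance tends to $tM$, $0\le t\le1$. Thus $\tau_{\rho_\delta}$ converges in distribution to
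\[
\max\Bigl\{\tau_\rho,\ \sup_{0\le t\le1}|Y_\rho(q)+\sqrt M\,\beta_t|\Bigr\},
\]
where $\beta$ is a standard Brownian motion independent of $Y_\rho$. Write the common $(1-p)$-quantile of this variable under $\vt$ and $\tilde\vt$ as $a_M\sqrt M$. As $M\to\infty$, $a_M$ tends to the $(1-p)$-quantile $a_\infty>0$ of $\sup_{t\le1}|\beta_t|$.

The function $\phi(a,x)=P(\sup_{t\le1}|x+\beta_t|\le a)$ is smooth for $|x|<a$ and even in $x$. Since $\tau_\rho$ has Gaussian tails, a Taylor expansion gives, under both parameters,
\[
1-p=\phi(a_M,0)+\frac{\partial_x^2\phi(a_M,0)}{2M}\,\Var Y_\rho(q)+o(1/M).
\]
By the heat equation, $-\partial_x^2\phi(a_\infty,0)/2$ is the density at time $1$ of the exit time of $\beta$ from $(-a_\infty,a_\infty)$, which is positive. Hence $\Var Y_\rho(q)$ is the same under both parameters. By \eqref{eq:var}, so is $\omega_\vt(q)^\top I_\rho(\vt)^{-1}\omega_\vt(q)$. For $c\neq0$, the function $c^\top I^{-1}c$ blows up with $E=c^\perp$, by \eqref{eq:SM}. Lemma \ref{l:key} gives (e).

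\medskip
\emph{(e) implies (a), (c), and (d).} There are invertible matrices $A_\vt$ with $\omega_\vt=A_\vt\omega_{\vt_0}$. Then $s_\vt=A_\vt s_{\vt_0}$ and $I_\rho(\vt)=A_\vt I_\rho(\vt_0)A_\vt^\top$, which gives (d). Moreover, the process $\omega_\vt^\top I_\rho(\vt)^{-1}\int s_\vt\,dW$ is free of $\vt$. So are the limit laws of $\sqrt n\,K$ and $\sqrt n\,K^*$. They have no atoms, and their $(1-p)$-quantiles divided by $\sqrt n$ satisfy \eqref{eq:cal}. \qed

\subsection{Proof of Corollary \ref{c:scale}}

A family of the displayed form is of Lie type with $G=\ln$. Conversely, let \eqref{eq:lie} hold with affine maps $g_\vt$. Then each $\partial_iF_\vt/f_\vt$ has the form $(a+bG)/G'$. For the scale parameter, this function is a nonzero multiple of $x$. Hence $xG'=a+bG$ for some constants $a,b$, and $G$ is an affine function of $\ln x$ if $b=0$, and of $x^b$ otherwise. In the second case, the range of $G$ is a half-line, which every $g_\vt$ maps onto the same interval $H^{-1}((0,1))$. All $g_\vt$ then agree at the endpoint of the half-line, and $V_\vt$ has dimension at most one. This contradicts $k=2$. \qed

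\subsection{Proof of Theorem \ref{t:one}}

For $K$, the function $N_\vt$ is a norm. For $\xi\sim\mathcal N(0,I^{-1})$, we therefore have
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-k}P(N_\vt(\xi)\le\varepsilon)=(2\pi)^{-k/2}\operatorname{vol}\{N_\vt\le1\}\,(\det I)^{1/2}.
\]
So, for two parameters, the ratio $\det I_\rho(\vt)/\det I_\rho(\tilde\vt)$ is the same for all one-step plans. Let $s$ and $\tilde s$ be invertible linear images of $s_\vt$ and $s_{\tilde\vt}$ such that $A(q)=\int_0^qss^\top$ and $\tilde A(q)=\int_0^q\tilde s\tilde s^\top$ equal the identity at $q=1$. The monic polynomials $\det(A(q)+t\,\mathrm{Id})$ and $\det(\tilde A(q)+t\,\mathrm{Id})$ are proportional, hence equal. Thus $A(q)$ and $\tilde A(q)$ have the same eigenvalues for every $q$.

By Rellich's theorem \cite[Chapter II, \S6]{Kat}, a symmetric matrix depending analytically on one real variable has analytic eigenvalues $\lambda_i$ and analytic orthonormal eigenvectors $e_i$. Put $\sigma_i=e_i^\top s$. Differentiating $Ae_i=\lambda_ie_i$ gives
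\begin{equation}\label{eq:eig}
\lambda_i'=\sigma_i^2,\qquad(\lambda_i-\lambda_j)\,e_j^\top e_i'=\sigma_i\sigma_j\quad(i\ne j).
\end{equation}
The increments of $A$ are positive definite, so its ordered eigenvalues are strictly increasing, and no $\lambda_i$ is constant. By \eqref{eq:eig}, no $\sigma_i$ and no difference $\lambda_i-\lambda_j$, $i\ne j$, vanishes identically. Choose an interval on which none of these functions has a zero.

On this interval, label the eigenvalues of $\tilde A$ so that $\tilde\lambda_i=\lambda_i$. By the first equation in \eqref{eq:eig}, the signs of the $\tilde e_i$ can be chosen so that $\tilde\sigma_i=\sigma_i$. By the second, both orthonormal frames solve the linear system
\[
e_i'=\sum_{j\ne i}\frac{\sigma_i\sigma_j}{\lambda_i-\lambda_j}\,e_j,\qquad1\le i\le k .
\]
Hence $\tilde e_i=Oe_i$ for a constant orthogonal matrix $O$, and $\tilde s=\sum_i\sigma_i\tilde e_i=Os$. This identity extends to $(0,1)$ by analyticity, and \eqref{eq:sw} gives $V_\vt=V_{\tilde\vt}$. \qed

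\subsection{Proof of Theorem \ref{t:finite}}

Let $\Gamma=F_{\hvt}\circ Q_\vt$, where $\vt$ is the true parameter. Given finitely many pairs $(u_i,y_i)\in(0,1)\times[0,1]$, take $a=0$ and $b(u)=\min\{y_i:u_i\ge u\}$, with $\min\emptyset=1$. Since $\Gamma$ is nondecreasing, this band covers $F_\vt$ if and only if $\Gamma(u_i)\le y_i$ for all $i$. Hence the law of the continuous process $\Gamma$ is free of $\vt$. Note that $K=\sup_u|\Gamma(u)-u|$.

Fix $\vt$ and $\tilde\vt$. Choose $u_1,\dots,u_k$ such that $C=(\omega_\vt(u_1),\dots,\omega_\vt(u_k))$ and the corresponding matrix $\tilde C$ are invertible, and let $u_0\in(0,1)$. The map $\pi(\eta)=(F_\eta(Q_\vt(u_i)))_{1\le i\le k}$ has Jacobian $C^\top$ at $\eta=\vt$. It therefore has an analytic local inverse on a ball $O$ around $(u_1,\dots,u_k)$. For small $O$, the function
\[
\varphi(y)=F_{\pi^{-1}(y)}(Q_\vt(u_0)),\qquad y\in O,
\]
is analytic. Define $\tilde\varphi$ on the same ball by means of $\tilde\vt$.

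By the assumption on $\cF$, there is $\delta>0$ such that $K<\delta$ implies $\hvt\in\pi^{-1}(O)$ under $\vt$, and likewise under $\tilde\vt$. Under the common law of $\Gamma$, it follows that almost surely on $\{K<\delta\}$
\[
\varphi(\Gamma(u_1),\dots,\Gamma(u_k))=\Gamma(u_0)=\tilde\varphi(\Gamma(u_1),\dots,\Gamma(u_k)).
\]
By P\'olya's theorem, $F_\eta\to F_\vt$ uniformly as $\eta\to\vt$. So $\{K<\delta\}$ contains $\{\hvt\in U\}$ for a neighborhood $U$ of $\vt$. By the assumption on $\hvt$, the set $\pi^{-1}(\{\varphi=\tilde\varphi\})$ has positive Lebesgue measure. Analyticity gives $\varphi=\tilde\varphi$ on $O$. Comparing the gradients at the center of $O$ yields $C^{-1}\omega_\vt(u_0)=\tilde C^{-1}\omega_{\tilde\vt}(u_0)$. Since $u_0$ was arbitrary, $V_\vt=V_{\tilde\vt}$, and Lemma \ref{l:lie} applies. \qed

\subsection{Proof of Theorem \ref{t:nuis}}

Let $\vt,\tilde\vt\in\Theta_0$, and put $N_\vt(v)=|T'(\vt)v|$. The kernel of $N_\vt$ is $\R^r\times\{0\}$. The proof that (b) implies (e) compares only two parameters at a time. It therefore gives an invertible matrix $A$ with $\omega_{\tilde\vt}=A\omega_\vt$ and $s_{\tilde\vt}=As_\vt$.

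Put $\tilde N(v)=N_{\tilde\vt}(A^{-\top}v)$. Choose $u_1,\dots,u_k$ such that $C=(s_\vt(u_1),\dots,s_\vt(u_k))$ is invertible, and let $\xi$ be centered normal with covariance $(C\operatorname{diag}(x)C^\top)^{-1}$, where $x\in(0,\infty)^k$. By \eqref{eq:point}, $N_\vt(\xi)$ and $\tilde N(\xi)$ have the same $(1-p)$-quantile. Let $x_1=1$ and $x_2,\dots,x_k\to\infty$. Then $\xi$ converges in distribution to $Zv$, where $Z$ is standard normal and $v$ is the first column of $C^{-\top}$. Hence $N_\vt(v)=\tilde N(v)$.

The line $\R v$ is orthogonal to $s_\vt(u_2),\dots,s_\vt(u_k)$ and depends analytically on $(u_2,\dots,u_k)$. This map into the $(k-1)$-dimensional projective space has discrete fibers, because the zeros of $v^\top s_\vt$ are isolated. By the constant rank theorem, its image contains an open set. The quadratic forms $N_\vt^2$ and $\tilde N^2$ thus agree on an open set, hence everywhere. In particular, $A^{-\top}$ maps $\R^r\times\{0\}$ onto itself. Since $v^\top\omega_\vt=(A^{-\top}v)^\top\omega_{\tilde\vt}$, the analytic family $\{F_\vt:\vt\in\Theta_0\}$ has the same tangent space at $\vt$ and $\tilde\vt$. Lemma \ref{l:lie} completes the proof. \qed

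\end{document}
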